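# Partial Projections with Few Constraints: the Trade-off between Feasibility and Activity Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partial Spectral Projected Gradient method projects only onto the linear constraints whose slack is at most $\delta$, but these may be all of them. We ask how few can be guaranteed, at every feasible point, if each right-hand side may first be relaxed by at most a feasibility tolerance $\eta$. For $n\ge2$ variables and $p\ge n+r$ inequalities, the least ratio $\eta/\delta$ that always allows one to keep fewer than $n+r$ constraints is shown to be $(p/n)^{\lfloor n/2\rfloor/r}$, up to an absolute constant in the base and a factor $O(\log p)$. The case $r=1$ gives the worst-case price of removing primal degeneracy with a margin. When $n\ge3$, $p\ge n^2$ and $r\ge16n\log^2p$, the ratio is determined up to a constant factor. The upper bounds are attained by a random relaxation that does not look at the data. With $\eta/\delta=O(\log p)$ and any fixed probability below one, it leaves only $O(n\log(2p/n))$ constraints in every partial projection.

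**Key words:** Linearly constrained optimization, partial projections, nearly active constraints, degeneracy, bound perturbation.

## 1 Introduction

The Spectral Projected Gradient method of Birgin, Martínez and Raydan [4] is attractive when projections are cheap. For general linear constraints, Andretta, Birgin and Martínez [1] proposed its partial version (PSPG). It projects onto the constraints with slack at most $\delta$ and handles the others by a ratio test. Powell's tolerant method [16] also works with nearly active constraints.

The progress of a PSPG step depends on $\delta$ being large, and its cost depends on few constraints being retained. No choice of $\delta$ ensures the second property, because all $p$ constraints may be active at a degenerate vertex. However, the implementation in [1] accepts points that violate the constraints by a small tolerance $\eta$. This suggests spending the tolerance in advance:

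*If each right-hand side may be relaxed by at most $\eta$, how small can all the partial projections be made?*

Let $\Gamma(n,p,r)$ be the least ratio $\eta/\delta$ for which every feasible system of $p$ inequalities in $n$ variables can be relaxed so that fewer than $n+r$ constraints are retained at each feasible point. Here $r\ge1$, since $n$ constraints are active at any vertex. With $h=\lfloor n/2\rfloor$, $n\ge2$ and $p\ge n+r$, we prove the following.

1. The trade-off is a power law with exponent $h/r$ (Theorems 4.2 and 6.1):
$$\frac14\Big(\frac{p}{3n}\Big)^{h/r}\le\Gamma(n,p,r)\le2\log(4p)\Big(\frac{4200\,p}{n}\Big)^{h/r}.\tag{1}$$
2. If $n\ge3$, $p\ge n^2$ and $r\ge16n\log^2p$, the trade-off is logarithmic (Corollary 6.1):
$$\frac1{12}\,\frac{\log p}{\log(r/n)}\le\Gamma(n,p,r)\le4\,\frac{\log p}{\log(r/n)}.\tag{2}$$
3. Suppose that the constraint gradients have norm at most one, a feasible point is given, and the objective is bounded below and has a Lipschitz gradient. Then PSPG, run on a random relaxation, finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2}\log p)$ steps. With any fixed probability below one, all its projections have $O(n\log(2p/n))$ constraints (Theorem 5.1).

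Perturbing the right-hand side is a classical remedy for degeneracy [5, 10, 13]. Exponentially distributed perturbations were used by Kelner and Spielman [11], and by Bach, Black, Huiberts and Kafer [2] in the closest work we know. It is shown in [2] that the expected number of feasible bases is comparable to the expected number of those whose nonbasic slacks all exceed $\eta$ divided by a polynomial in $n$ and $\log p$. That result concerns typical vertices, whereas (1) concerns all feasible points at once. For $r=1$, it shows that the best margin valid everywhere is of order $\eta\,p^{-h}$ for fixed $n$, up to a logarithm.

The upper bounds combine three known tools. The first is the memoryless argument for exponential shifts of Miller, Peng, Vladu and Xu [14, 15], which Filtser [9] used to partition metric spaces so that each small ball meets few clusters. The second is the sampling method of Clarkson and Shor [7]. The third is Seidel's proof [17] of the asymptotic form of McMullen's Upper Bound Theorem [12]. The lower bound in (1) comes from an explicit system built on a product of $h$ polygons.

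Section 2 contains the definitions, and Section 3 describes the algorithm. The size of its projections is bounded in Section 4 and the number of its steps in Section 5. Lower bounds are proved in Section 6. Section 7 discusses limitations.

**Notation**

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean norm, $P_A$ for the Euclidean projection onto $A$, and $|I|$ for the cardinality of $I$. Throughout, $h=\lfloor n/2\rfloor$.

## 2 Statement of the problem

Let $p\ge n\ge2$ and $C_i(x)=(a^i)^Tx-b_i$ for $x\in\mathbb R^n$, $i=1,\dots,p$. We consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ C_i(x)\le0,\quad i=1,\dots,p,$$
whose feasible set $\Omega$ is assumed to be nonempty. For $u\in\mathbb R^p$, let
$$\Omega_u=\{x\mid C_i(x)\le u_i,\ i=1,\dots,p\}.$$
Given $z\in\Omega_u$ and $\delta>0$, the *retained* constraints and the projection set are
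$$I_u(z,\delta)=\{i\mid C_i(z)\ge u_i-\delta\},\qquad \Omega_u(z,\delta)=\{x\mid C_i(x)\le u_i\text{ for }i\in I_u(z,\delta)\}.$$
For $\sigma>0$, the partial projected gradient is
$$g_P(z,\sigma)=P_{\Omega_u(z,\delta)}(z-\sigma\nabla f(z))-z.$$
With $u=0$, these are the objects of [1]. The size of the largest partial projection is
$$\mu(u,\delta)=\max\{|I_u(z,\delta)|\mid z\in\Omega_u\},$$
with $\mu=0$ if $\Omega_u$ is empty.

For an integer $r$ with $1\le r\le p-n$, define $\Gamma(n,p,r)$ as the infimum of the numbers $\gamma$ with the following property: every system with $\Omega\neq\emptyset$ admits $u\in[0,\gamma\delta]^p$ such that $\mu(u,\delta)<n+r$. Dividing the constraints by $\delta$ shows that $\Gamma$ does not depend on $\delta$.

Note that
$$\Gamma(n,p,r)\ge1.\tag{3}$$
Indeed, take $p$ copies of $x_1\le0$ and $u\in[0,\delta]^p$. All of them are retained when $x_1=\min_iu_i$.

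In [1] the tolerance may vary with the constraint and the iteration. Larger tolerances retain more constraints, so our lower bounds apply to every such rule whose tolerances are at least $\delta$.

## 3 Main Algorithm

The algorithm relaxes the constraints once and then performs the PSPG iterations of [1] on $\Omega_u$.

**Algorithm 3.1. (PSPG on a relaxed polyhedron)**

Let $x^0\in\Omega$, $\varepsilon,\eta>0$, $\beta\in(0,1)$, $\alpha\in(0,1/2]$ and $0<\sigma_{\min}\le1\le\sigma_{\max}$.

**Step 1.** Compute $u$ and $\delta$ by Algorithm 3.2 with $\lambda=1/4$. Set $k\leftarrow0$.

**Step 2.** Optionally, replace $x^k$ by any point of $\Omega_u$ at which $f$ is not larger.

**Step 3.** If $\|g_P(x^k,1)\|_\infty\le\varepsilon$, stop.

**Step 4.** Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and put $d^k=g_P(x^k,\sigma_k)$. Let $t$ be the largest number in $[0,1]$ with $x^k+td^k\in\Omega_u$.

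**Step 5.** While $f(x^k+td^k)>f(x^k)+\alpha t\nabla f(x^k)^Td^k$, replace $t$ by a number in $[0.1t,0.9t]$. Then put $x^{k+1}=x^k+td^k$, increase $k$ by one and go to Step 2.

Step 2 leaves room for the iterations within faces used in [1], and $\sigma_k$ may be the safeguarded spectral coefficient.

**Algorithm 3.2. (Relaxation)**

Let $\eta,\lambda>0$ and $\beta\in(0,1)$.

**Step 1.** Put $\gamma=\log(2p/\beta)/\lambda$ and $\delta=\eta/\gamma$.

**Step 2.** Draw independent $E_1,\dots,E_p$ with $\Pr(E_i>t)=e^{-\lambda t}$ for $t\ge0$. Put $u_i=\delta\max\{0,\gamma-E_i\}$.

By construction, $u\in[0,\eta]^p$ and $\Omega\subset\Omega_u$.

## 4 Size of the Projections

A *simple vertex* of a system of linear inequalities in $\mathbb R^n$ is a feasible point at which exactly $n$ constraints are active, with linearly independent gradients. The first lemma is due to Seidel [17]. We recall its proof, which does not require boundedness.

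**Lemma 4.1.** *A system of at most $p$ linear inequalities in $\mathbb R^n$, $n\ge1$, has at most $2\binom ph$ simple vertices.*

*Proof.* A simple vertex $v$ has $n$ edge directions, each obtained by releasing one active constraint. Fix a linear function that vanishes on no edge direction of any simple vertex. At $v$, it has the same sign on some $n-h$ of these directions. Let $H$ consist of the other $h$ active constraints. Then $v$ is the unique minimizer, or the unique maximizer, of the linear function among the feasible points at which all constraints in $H$ are active. Thus $H$ and the sign determine $v$. □

The second lemma is a form of the memoryless argument of [14, 15].

**Lemma 4.2.** *Let $E_j$, $j\in J$, be finitely many independent exponential variables with rate $\lambda$, and let $s_j\in\mathbb R$. Put $q=1-e^{-\lambda}$ and $T=\{j\mid E_j\ge s_j-1\}$. If $0<\rho\le e^{-\lambda}$, then*
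$$\Pr\big(E_j\le s_j\text{ for all }j,\ |T|\ge r\big)\le\Big(\frac q{1-\rho}\Big)^r\,\mathbb E\big[(1-\rho)^{|T|}\big].$$

*Proof.* Conditionally on $T$, the variables remain independent. Moreover, $\Pr(E_j\le s_j\mid E_j\ge s_j-1)\le q$. This is an equality if $s_j\ge1$, and otherwise the left side is $\Pr(E_j\le s_j)\le q$. Hence the probability in the statement is at most $\mathbb E[q^{|T|}\mathbf 1_{|T|\ge r}]$. The result follows from $q\le1-\rho$. □

The iterates of Algorithm 3.1 depend on $u$, so an estimate at a fixed point would not suffice. The next theorem covers all feasible points simultaneously.

**Theorem 4.1.** *Let $u$ and $\delta$ be computed by Algorithm 3.2, let $q=1-e^{-\lambda}$, and let $0<\rho\le e^{-\lambda}$. For every integer $r\ge1$,*
$$\Pr\big(\mu(u,\delta)\ge n+r\big)\le\frac\beta2+2\binom ph\Big(\frac2\rho\Big)^n\Big(\frac q{1-\rho}\Big)^r.\tag{4}$$

*Proof.* By scaling, take $\delta=1$. The probability that some $E_i$ exceeds $\gamma$ is at most $pe^{-\lambda\gamma}=\beta/2$. It therefore suffices to put $u_i=\gamma-E_i$ and prove (4) without the term $\beta/2$. Suppose first that the vectors $a^i$ span $\mathbb R^n$.

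A *configuration* is a pair $(B,\tau)$, where $B$ is a set of $n$ indices with linearly independent gradients and $\tau\in\{0,1\}^B$. Define $x_{B,\tau}$ and $T_{B,\tau}$ by
$$C_i(x_{B,\tau})=u_i-\tau_i\ \ (i\in B),\qquad T_{B,\tau}=\{j\notin B\mid C_j(x_{B,\tau})\ge u_j-1\}.$$

Assume that $z\in\Omega_u$ and that $J=I_u(z,1)$ has at least $n+r$ elements. The polyhedron
$$\{x\in\Omega_u\mid C_j(x)\ge u_j-1\text{ for all }j\in J\}$$
contains $z$ and contains no line, so it has a vertex. This vertex is determined by $n$ linearly independent active constraints. They have distinct indices, because the two constraints with the same index are parallel. Hence there is a configuration with $x_{B,\tau}\in\Omega_u$ and $|T_{B,\tau}|\ge|J\setminus B|\ge r$.

For a given configuration, the point $x_{B,\tau}$ depends only on $(E_i)_{i\in B}$. Condition on these variables and apply Lemma 4.2 with $s_j=\gamma-C_j(x_{B,\tau})$, $j\notin B$. Summing over configurations gives
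$$\Pr(\mu(u,1)\ge n+r)\le\Big(\frac q{1-\rho}\Big)^r\ \mathbb E\sum_{(B,\tau)}(1-\rho)^{|T_{B,\tau}|}.\tag{5}$$

We bound the sum for each fixed $u$ by sampling, as in [7]. Independently for each $i$, discard constraint $i$ with probability $1-\rho$, keep it as $C_i\le u_i$ with probability $\rho/2$, and keep it as $C_i\le u_i-1$ with probability $\rho/2$. Say that $(B,\tau)$ *survives* if each $i\in B$ is kept as $C_i\le u_i-\tau_i$ and each $j\in T_{B,\tau}$ is discarded. This has probability $(\rho/2)^n(1-\rho)^{|T_{B,\tau}|}$.

If $(B,\tau)$ survives, every kept index $j\notin B$ satisfies $C_j(x_{B,\tau})<u_j-1$. Thus $x_{B,\tau}$ is a simple vertex of the sampled system, with active set $B$. The sample and $B$ determine $\tau$, so different surviving configurations give different vertices. Taking expectations in Lemma 4.1,
$$\sum_{(B,\tau)}(1-\rho)^{|T_{B,\tau}|}\le2\binom ph\Big(\frac2\rho\Big)^n.$$
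Together with (5), this proves the claim.

If the $a^i$ span a subspace of dimension $n'$ with $1\le n'<n$, apply the argument in that subspace. The resulting bound is no larger, since $h\le p/2$. If all the $a^i$ vanish, apply Lemma 4.2 directly. □

**Corollary 4.1.** *Let $\lambda=1/4$, so that $\delta=\eta/(4\log(2p/\beta))$. With probability at least $1-\beta$,*
$$\mu(u,\delta)\le3n+2+\log_2\binom ph+\log_2\frac1\beta.\tag{6}$$

*Proof.* Take $\rho=1/2$. Since $q\le1/4$, the last term of (4) is at most $2^{2n+1-r}\binom ph$. This is at most $\beta/2$ for $r=\lceil2n+2+\log_2(\binom ph/\beta)\rceil$, and $\mu\le n+r-1$ implies (6). □

Since $\binom ph\le(ep/h)^h$, the bound (6) is $O(n\log(2p/n)+\log(1/\beta))$.

**Theorem 4.2.** *Let $n\ge2$ and $1\le r\le p-n$. Then the upper bound in (1) holds. If, in addition, $r\ge8n\log p$, then*
$$\Gamma(n,p,r)\le\frac{\log(4p)}{\log\big(r/(4n\log p)\big)}.\tag{7}$$

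*Proof.* Take $\beta=1/2$. If the last term of (4) is at most $1/4$, Algorithm 3.2 gives $\mu(u,\delta)<n+r$ with probability at least $1/2$. In that case $\Gamma\le\log(4p)/\lambda$.

For (1), put $K=2^{2n+3}\binom ph$ and $\rho=1/2$, and choose $\lambda$ so that $q=\frac12K^{-1/r}$. The last term of (4) equals $1/4$, and $\lambda\ge q$. Hence $\Gamma\le2K^{1/r}\log(4p)$. Since $2n+3\le9h$ and $h\ge n/3$,
$$K\le(512\,ep/h)^h\le(4200\,p/n)^h.$$

For (7), put $\Lambda=2n\log p$ and $\rho=\Lambda/r\le1/4$, and choose $\lambda$ so that $q=(1-\rho)^2$. Then $\rho\le e^{-\lambda}\le2\rho$, so $\lambda\ge\log(r/(4n\log p))$. The hypotheses give $r\le p$, $p\ge8$ and $\Lambda\ge2$. The last term of (4) is therefore at most
$$2p^h(2r/\Lambda)^ne^{-\Lambda}\le2p^{h+n-2n}\le2/p\le1/4.\qquad\square$$

## 5 Convergence

We now bound the number of PSPG steps and interpret the final point in terms of the original constraints. The descent argument is the usual one for projected gradients.

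**Theorem 5.1.** *Assume that $\|a^i\|\le1$ for all $i$. On the set $\{x\mid C_i(x)\le\eta\text{ for all }i\}$, let $f\ge f_{\rm low}$ and let $\nabla f$ be Lipschitz with constant $L>0$. Put $\kappa=\min\{\sigma_{\min},1/\sigma_{\max}\}$. Then:*

1. *Algorithm 3.1 stops after executing Step 5 at most*
$$\frac{f(x^0)-f_{\rm low}}{\alpha\kappa^2}\,\max\Big\{\frac1{\varepsilon^2},\ \frac{10L}{\varepsilon^2},\ \frac{4\log(2p/\beta)}{\eta\varepsilon}\Big\}$$
*times.*
2. *Its final point $x$ satisfies $C_i(x)\le\eta$ for all $i$. There are multipliers $\nu_i\ge0$, vanishing whenever $C_i(x)<-\delta$, such that $\|\nabla f(x)+\sum_i\nu_ia^i\|_\infty\le\varepsilon$.*
3. *With probability at least $1-\beta$, the number of constraints in every projection is bounded by the right side of (6).*

*Proof.* Consider an iteration that reaches Step 4, and omit the index $k$. The characterization of projections gives $\nabla f(x)^Td\le-\|d\|^2/\sigma$. As functions of $\sigma$, $\|g_P(x,\sigma)\|$ is nondecreasing and $\|g_P(x,\sigma)\|/\sigma$ is nonincreasing [3, Theorem 10.9]. Since $\|g_P(x,1)\|>\varepsilon$,
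$$\|d\|\ge\kappa\varepsilon,\qquad\|d\|/\sigma\ge\kappa\varepsilon.$$

The retained constraints hold on the whole segment from $x$ to $x+d$, and the others have slack greater than $\delta$ at $x$. So the first trial step is at least $\min\{1,\delta/\|d\|\}$. Because $\alpha\le1/2$, any feasible trial step $t\le1/(L\sigma)$ is accepted. The accepted step therefore satisfies $t\ge\min\{1,\delta/\|d\|,1/(10L\sigma)\}$, and $f$ decreases by at least
$$\alpha t\|d\|^2/\sigma\ge\alpha\kappa^2\min\{\varepsilon^2,\ \delta\varepsilon,\ \varepsilon^2/(10L)\}.$$
Step 2 does not increase $f$, so the first statement follows.

At the final point, the optimality conditions of the projection give $g_P(x,1)+\nabla f(x)+\sum_i\nu_ia^i=0$, with $\nu\ge0$ supported on $I_u(x,\delta)$. Since $0\le u_i\le\eta$, this proves the second statement. The third is Corollary 4.1. □

With $\eta=\varepsilon$, which is the choice made in [1], the bound is $O(\varepsilon^{-2}(1+L+\log(p/\beta)))$. Compared with the standard bound for full projections, only the logarithmic term is added.

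## 6 Lower Bounds

In this section $\delta=1$. To prove $\Gamma\ge\gamma$, we construct a system such that, for every $u\in[0,\gamma]^p$, some point of $\Omega_u$ retains at least $n+r$ constraints. The case $u=0$ then shows that $\Omega\ne\emptyset$. A system with fewer than $p$ constraints is completed with copies of $0^Tx-2\le0$.

### 6.1 Words on a Parabola

Let $V_1,\dots,V_d$ be finite nonempty sets of nonnegative integers. The elements of $W=V_1\times\dots\times V_d$ are called *words*. If $d=0$, there is one empty word. A *prefix of length $j$*, where $0\le j<d$, is an element of $V_1\times\dots\times V_j$.

For a small $\theta>0$ and a word or prefix $v$, put $t(v)=\sum_iv_i\theta^{2i}$. For a prefix $v$ of length $j$, put
$$z_v(t)=(t-t(v))/\theta^{2j+2}.$$
If two sequences first differ at position $i$, their values of $t$ differ by at least $\theta^{2i}/2$ when $\theta$ is small. Hence, as $\theta\to0$, the numbers $t(\omega)$, $\omega\in W$, are distinct, and
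$$\begin{aligned}z_v(t(\omega))&=\omega_{j+1}+O(\theta^2)&&\text{if }\omega\text{ begins with }v,\\ |z_v(t(\omega))|&\ge\theta^{-2}/2&&\text{otherwise.}\end{aligned}\tag{8}$$

The next lemma gives a polygon with a vertex for each word. These vertices hardly move under relaxation, and affine functions read their letters.

**Lemma 6.1.** *Let $\xi,H,\gamma>0$. There are affine functions $D_1,\dots,D_{2|W|}$ on $\mathbb R^2$, and an affine function $\phi_v$ for each prefix $v$, with the following property. For every $u\in[0,\gamma]^{2|W|}$ and every $\omega\in W$, there is $y\in\mathbb R^2$ such that:*

1. *$D_i(y)\le u_i$ for all $i$, with equality for two indices.*
2. *For every prefix $v$ of length $j$, we have $|\phi_v(y)-\omega_{j+1}|\le\xi$ if $\omega$ begins with $v$, and $\phi_v(y)\le-H$ otherwise.*

*Proof.* Every quadratic polynomial in $t$ is an affine function of $(t,t^2)$. Define $\phi_v$ by
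$$\phi_v(t,t^2)=z_v(t)-\theta z_v(t)^2,$$
and put $y^\omega=(t(\omega),t(\omega)^2)$. By (8), as $\theta\to0$, $\phi_v(y^\omega)$ tends to $\omega_{j+1}$ if $\omega$ begins with $v$, and to $-\infty$ otherwise. Fix $\theta$ so that the second property holds at each $y^\omega$ with strict inequalities.

Choose $c>0$ smaller than the distance between any two of the numbers $t(\omega)$. Define affine functions $L_\omega^\pm$ by
$$L_\omega^\pm(t,t^2)=-(t-t(\omega))^2\pm c\,(t-t(\omega)).$$
These two functions have linearly independent gradients. They vanish at $y^\omega$ and are negative at $y^{\omega'}$ for $\omega'\ne\omega$. The $D_i$ will be the functions $RL_\omega^\pm$, with $R$ large.

Given $u$ and $\omega$, let $y$ solve the two equations $RL_\omega^\pm(y)=u_\omega^\pm$. As $R\to\infty$, $y\to y^\omega$ uniformly in $u$. For large $R$, therefore, the second property holds at $y$, and all the other functions $D_i$ are negative there. □

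### 6.2 The Power Law

A vertex of a product of $h$ such polygons stores about $h\log_2(p/h)$ bits. We use these bits to match the relaxations of $r$ further constraints, each to precision one.

**Theorem 6.1.** *If $n\ge2$ and $1\le r\le p-n$, then $\Gamma(n,p,r)\ge\frac14(p/(3n))^{h/r}$.*

*Proof.* Put
$$m=\lfloor\log_2(p/(3h))\rfloor,\qquad\ell=\lfloor hm/r\rfloor,\qquad\gamma=2^{\ell-1}.$$
Since $2^m\ge p/(3n)$, we have $\gamma\ge\frac14(p/(3n))^{h/r}$. It suffices to prove $\Gamma\ge\gamma$. By (3), we may assume $\ell\ge2$, and hence $m\ge1$.

*The variables.* Partition the positions $1,\dots,r\ell$ in two ways. The first partition has $r$ consecutive *groups* of $\ell$ positions. The second has $h$ consecutive *blocks* of $m$ positions, except that the last nonempty block may be shorter and later blocks are empty. This is possible because $r\ell\le hm$. A *piece* is a nonempty intersection of a group and a block.

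Give the positions of each group the weights $1,2,\dots,2^{\ell-1}$. For a piece $\pi$, let $V_\pi$ be the set of the $2^{|\pi|}$ subset sums of its weights. Every integer in $[0,2^\ell-1]$ is then a sum of one letter from each $V_\pi$, as $\pi$ runs over the pieces of a given group.

For each block $j$, apply Lemma 6.1 to the sets $V_\pi$ of its pieces, taken in order, with $\xi=1/(2h)$ and $H=2^\ell$. This gives variables $y^j\in\mathbb R^2$, functions $\phi_v^j$, and at most $2^{m+1}$ constraints $D_i^j(y^j)\le0$. Let $x=(y^1,\dots,y^h)$. If $n$ is odd, add a variable $x_n$ and the constraint $x_n\le0$.

*The coupling constraints.* Suppose that a group $G$ meets blocks $j,j+1,\dots,j+e$. Its pieces in blocks $j+1,\dots,j+e$ come first in those blocks. For each choice $v$ of letters for the pieces of block $j$ that precede $G$, impose $C_{G,v}(x)\le0$, where
$$C_{G,v}(x)=\frac12\Big[\phi_v^j(y^j)+\phi_\emptyset^{j+1}(y^{j+1})+\dots+\phi_\emptyset^{j+e}(y^{j+e})\Big]-\frac14.\tag{9}$$
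If $i$ positions of block $j$ precede $G$, there are $2^i$ choices of $v$. Different groups starting in the same block have different values $i\le m-1$. Thus each block accounts for at most $2^m-1$ constraints (9). The total number of constraints is at most $3h2^m-h+1\le p$.

*The point.* Let $u\in[0,\gamma]^p$, and process the groups in order. When $G$ is reached, the letters of all earlier pieces have been chosen, and they determine a prefix $v=v(G)$. Choose an integer $\nu\in[0,2^\ell-1]$ with
$$\nu/2\le u_{G,v}\le(\nu+1)/2,$$
and choose letters for the pieces of $G$ that add up to $\nu$. At the end, each block carries a word. Take for $y^j$ the point that Lemma 6.1 associates with this word and with $u$. If $n$ is odd, choose $x_n$ so that its relaxed constraint is active. All constraints other than (9) now hold, and $n$ of them are active.

For $v=v(G)$, the bracket in (9) differs from $\nu$ by at most $h\xi=1/2$. Hence
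$$u_{G,v}-1\le\frac{\nu-1}2\le C_{G,v}(x)\le\frac\nu2\le u_{G,v},$$
so this constraint is satisfied and retained. For $v\ne v(G)$, the bracket is at most $-2^\ell+\nu+1/2<0$, so the constraint is satisfied. Therefore $x\in\Omega_u$, and $x$ retains at least $n+r$ constraints. □

Thus a ratio $\gamma$ can guarantee fewer than $n+r\le p$ retained constraints only if
$$r\ge\frac{h\log(p/(3n))}{\log(4\gamma)}.$$
For $\gamma=O(\log p)$, $p\ge6n$ and fixed $\beta$, the size (6) is optimal within a factor $O(\log\log p)$.

### 6.3 The Logarithmic Law

Theorem 6.1 says little when $r$ exceeds $n\log p$. For this range we use a descent in a tree. Similar arguments give lower bounds for conflict-free colorings [8] and sparse partitions of trees [9].

**Theorem 6.2.** *If $n\ge3$ and $1\le r\le p-n$, then*
$$\Gamma(n,p,r)\ge\frac{\log(3p/n)}{3\log(6+5r/n)}.$$

*Proof.* Put $m=\lfloor n/3\rfloor$, $s=\lceil(n+r)/m\rceil$ and $d=\lfloor\log(p/m)/\log s\rfloor$. We first show that $\Gamma\ge d/2$, and may assume $d\ge1$.

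Let $W=\{0,\dots,s-1\}^d$. Take as variables the three coefficients of a polynomial $Q$ of degree at most two, and impose $Q(t(\omega))\le0$ for each $\omega\in W$. By (8), we can fix $\theta$ so that, for all prefixes $v$ and words $\omega$, the number $\theta^2z_v(t(\omega))^2$ is at most $1/2$ if $\omega$ begins with $v$, and at least $d/2$ otherwise.

Let $u\in[0,d/2]^W$. For a prefix or word $v$, let $c_v$ be the minimum of $u_\omega$ over the words beginning with $v$. Suppose that every prefix $v$ had a one-letter extension $v'$ with $c_{v'}>c_v+1/2$. Starting from the empty prefix, we would reach a word with $u_\omega>d/2$, which is impossible. So there is a prefix $v$ whose $s$ extensions all satisfy $c_{v'}\le c_v+1/2$. Take
$$Q(t)=c_v-\theta^2z_v(t)^2.$$

If $\omega$ does not begin with $v$, then $Q(t(\omega))\le0\le u_\omega$. If it does, then
$$c_v-1/2\le Q(t(\omega))\le c_v\le u_\omega.$$
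Hence $Q$ is feasible. For each extension $v'$, a word attaining $c_{v'}$ has slack at most one. Thus at least $s$ constraints are retained.

Now take $m$ copies of this system in disjoint variables. They use $3m\le n$ variables and $ms^d\le p$ constraints, and some feasible point retains at least $ms\ge n+r$ of them. This proves $\Gamma\ge d/2$.

Finally, $\max\{1,\lfloor y\rfloor/2\}\ge y/3$ for all $y\ge0$. By (3), it follows that $\Gamma\ge\log(p/m)/(3\log s)$. Since $n/5\le m\le n/3$, we have $p/m\ge3p/n$ and $s\le6+5r/n$. □

**Corollary 6.1.** *If $n\ge3$, $p\ge n^2$ and $16n\log^2p\le r\le p-n$, then (2) holds.*

*Proof.* For the upper bound, use (7) with $r/(4n\log p)\ge\sqrt{r/n}$ and $4p\le p^2$. For the lower bound, use Theorem 6.2 with $3p/n\ge\sqrt p$ and $6+5r/n\le(r/n)^2$. □

### 6.4 Normalized Constraints and Bounded Sets

The gradients in Theorem 6.1 have very different norms. The next result shows that requiring unit norms, so that slacks are distances, costs at most one dimension in the lower bounds. Let $\Gamma_1$ be defined like $\Gamma$, but only for systems with $\|a^i\|=1$ for all $i$.

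**Proposition 6.1.** *If $n\ge3$ and $1\le r\le p-n$, then*
$$\tfrac12\,\Gamma(n-1,p-1,r)\le\Gamma_1(n,p,r)\le\Gamma(n,p,r).$$

*Proof.* Only the first inequality needs proof. Take a feasible system with $p-1$ constraints in $n-1$ variables. Choose $\theta>0$ with $\theta\|a^i\|\le1$ for all $i$, and put $w_i=(1-\theta^2\|a^i\|^2)^{1/2}$. The system
$$C_i(\theta y)+w_iy_0\le0\quad(i=1,\dots,p-1),\qquad-y_0\le0$$
is feasible and has unit gradients. Suppose that the relaxation $(u,u_0)\in[0,\gamma]^p$ gives $\mu<n+r$ for it. On the hyperplane $y_0=-u_0$, the last constraint is active and the others read $C_i(\theta y)\le u_i+w_iu_0$. Hence $u+u_0w\in[0,2\gamma]^{p-1}$ gives $\mu<n-1+r$ for the original system. □

In particular, for odd $n$ the exponent $h/r$ is unchanged by normalization.

Unboundedness is not essential either. The points used in (3) and in Theorems 6.1 and 6.2 can be taken in a bounded set independent of $u$. Adding the $n+1$ constraints of a large simplex makes $\Omega$ bounded and keeps these points feasible.

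## 7 Final Remarks

Allowing a few extra constraints in the projections greatly reduces the relaxation that is needed. For fixed $n$ and up to a logarithm, keeping at most $n$ constraints requires a ratio $\eta/\delta$ of order $p^{\lfloor n/2\rfloor}$ in the worst case. One extra constraint reduces this to its square root. With $O(n\log(2p/n))$ constraints a logarithmic ratio suffices, and no knowledge of the polyhedron is needed.

These are worst-case results in exact arithmetic, and we have not performed numerical experiments. Algorithm 3.1 uses a much smaller $\delta$ than the implementation in [1], and we do not claim that it is faster in practice. Nor do we claim a faster way of computing a full projection, which can already be reduced to a sequence of small subproblems by Clarkson's technique [6].

Two questions remain open. The first is whether the factor $\log p$ in (1) can be removed for fixed $n$ and $r$. The second is how much the trade-off improves when the gradients have unit norm and the diameter of $\Omega$ is a bounded multiple of $\eta$, since the examples of Section 6 use widely separated scales.
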